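\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\jj}{\mathrm{j}}
\newcommand{\ee}{\mathrm{e}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Level Non-Stop Flight with Fixed-Length Cables:
Exact Conditions for Holding a Rigid Load from Above}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines when aerial carriers can fly forever at constant
altitudes, without stopping, while holding a rigid load still through taut
massless cables attached at distinct points. The known general construction
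uses variable-length cables and gives sufficient conditions only. For
carriers flying above their attachment points, we give necessary and
sufficient conditions for every number of carriers and every attachment
geometry, both with and without cable-length actuation. In particular, let
the center of mass project into the interior of the convex hull of the
projected attachment points. Then four or more carriers never need variable
lengths, and the tensions can be kept arbitrarily close to those of vertical
cables. Three carriers need variable lengths exactly when the attachment
triangle is not horizontal. For generic loads of this kind with four or more
carriers, the lengths, tensions, altitudes, and speeds can all be constant
at once. A closed-form example illustrates the last result.
\end{abstract}

\section{Introduction and Related Work}

Fixed-wing aircraft have a longer endurance than multirotors, which makes
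them attractive as carriers of cable-suspended loads. Since they cannot
hover, they must keep moving even when the load has to stay still. For a
point-mass load, the carriers can circle around the common attachment point
\cite{williams,foss}. A rigid load with several attachment points is harder
to hold, because the moments must also remain balanced.

With fixed cable lengths, non-stop suspension of a rigid load needs at least
three carriers \cite{existence}. A construction for $n\geq3$ carriers based
on Hamiltonian cycles is given in \cite{cyclic}, where constant speeds are
also obtained in a uniformly attached planar case. Generic ellipses of
internal forces are shown in \cite{geometry} to work when $n\geq4$ and no
$n-1$ attachment points are collinear. These general constructions do not
keep the carrier altitudes constant.

The closest work is that of Franchi, Landi, and Gabellieri \cite{source},
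who obtain level flight by varying the cable lengths. They exclude periodic
level non-stop motion for two carriers. Their Theorem~1 constructs it for
$n\geq3$, assuming that consecutive edges of a Hamiltonian cycle are
independent, that each nominal force is transverse to the plane of its two
edges, and that the resulting forces and lengths are feasible. That theorem
does not identify the loads that admit level flight, nor does it say whether
length actuation is needed. This paper addresses both questions.

For distinct attachment points, the contributions are:
1)~a necessary and sufficient condition for level non-stop motion with
variable lengths (Proposition~\ref{prop:winch});
2)~a complete classification of the loads that admit such motion with
\emph{fixed} lengths and carriers above their attachment points
(Theorem~\ref{thm:main});
3)~an obstruction for three carriers and every non-horizontal attachment
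triangle (Proposition~\ref{prop:three}); and
4)~a necessary and sufficient condition for level motion with constant
lengths, tensions, and speeds (Theorem~\ref{thm:steady}).
In the last regime each carrier flies a horizontal circle at constant speed
around a fixed tether point, which is the flight condition analyzed for one
fixed-wing aircraft in \cite{inverse}. As in \cite{source}, the theorems are
about reference trajectories, and their tracking is not analyzed.

\section{Modeling}

We use the model of \cite{source}. A rigid load of weight $W>0$ is kept at a
constant pose by $n$ taut, straight, massless cables, attached at
\emph{pairwise distinct} points $B_1,\ldots,B_n$. The world frame has its
origin at the center of mass (CoM), and its third axis points upward. The
horizontal plane is identified with $\CC$, with imaginary unit $\jj$. The
position of $B_i$ and the force of cable $i$ on the load are
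\[
 r_i=(w_i,z_i)\in\CC\times\R,\qquad f_i=(u_i,\tau_i)\in\CC\times\R .
\]
In these coordinates,
\begin{equation}
 (w,z)\times(u,\tau)=\big(\jj(zu-\tau w),\ \Im(\bar wu)\big).
 \label{eq:cross}
\end{equation}
The grasp map is $Gf=(\sum f_i,\sum r_i\times f_i)$, and $\ker G$ is the
space of internal forces. The load is in equilibrium when
\begin{subequations}\label{eq:E}
\begin{align}
 \textstyle\sum_i\tau_i&=W,\label{eq:E1}\\
 \textstyle\sum_iu_i&=0,\label{eq:E2}\\
 \textstyle\sum_iz_iu_i&=\textstyle\sum_i\tau_iw_i,\label{eq:E3}\\
 \Im\textstyle\sum_i\bar w_iu_i&=0.\label{eq:E4}
\end{align}
\end{subequations}
Let $\E$ be the affine space of solutions $f=(u,\tau)$ of \eqref{eq:E}.

Carrier $i$ is required to fly at a constant height $H_i$ relative to $B_i$.
As in \cite[Thm.~1]{source}, the cables are not horizontal, so $H_i\neq0$.
We write $H>0$ when all carriers are above their attachment points. Since
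cables can only pull, the forces must lie in
\[
 \E_H:=\{f\in\E\mid H_i\tau_i>0,\ i=1,\ldots,n\},
\]
which is open in $\E$. The condition $\E_H\neq\emptyset$ means that hovering
carriers could hold the load from these heights. The horizontal position of
carrier $i$ and its cable length are
\begin{equation}
 p_i=w_i+H_i\frac{u_i}{\tau_i},\qquad
 \ell_i=|H_i|\sqrt{1+|u_i/\tau_i|^2}.
 \label{eq:pos}
\end{equation}
The second formula is the length law of \cite{source}.

\begin{definition}[Level non-stop motions]
A \emph{level non-stop motion} is a $C^1$ curve $f:[0,\infty)\to\E_H$ along
which all $\ell_i$ are bounded and all $|\dot p_i|$ are bounded away from
zero. It is a \emph{fixed-length motion} if every $\ell_i$ is constant. It
is a \emph{steady motion} if, in addition, every tension $\|f_i\|$ and every
speed $|\dot p_i|$ is constant.
\end{definition}

These properties of $f$ depend on $H$ only through the signs of the $H_i$.
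In a fixed-length motion one may therefore prescribe either the heights or
the cable lengths. Rescaling time gives any required minimum speed.

\begin{lemma}[Full turns]\label{lem:turn}
In a fixed-length motion there are constants $\rho_i>0$ such that
\begin{equation}
 |u_i|=\rho_i|\tau_i|,\qquad \tfrac{\mathrm d}{\mathrm dt}\arg u_i\neq0,
 \label{eq:cone}
\end{equation}
and each $u_i$ takes every horizontal direction. Conversely, every periodic
$C^1$ curve in $\E_H$ satisfying \eqref{eq:cone} is a fixed-length motion.
\end{lemma}

\begin{proof}
By \eqref{eq:pos}, $\ell_i$ is constant exactly when $\rho_i=|u_i/\tau_i|$
is constant, and $\rho_i=0$ would stop the carrier. Then
$p_i=w_i+|H_i|\rho_iu_i/|u_i|$, so the speed is
$|H_i|\rho_i|\frac{\mathrm d}{\mathrm dt}\arg u_i|$. If it is bounded away
from zero, then $\arg u_i$ is monotone and unbounded. For the converse, a
positive continuous periodic speed has a positive minimum.
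\end{proof}

\section{Rotating Internal Forces}

We will use the principle of virtual work in the following form.

\begin{lemma}[Virtual work]\label{lem:work}
A functional $\sum_i\nu_i\cdot f_i$ vanishes on $\ker G$ if and only if
$\nu_i=V(r_i)$ for all $i$, where $V(r)=a+b\times r$ is a rigid velocity
field. Its value on $\E$ is then $Wa_z$.
\end{lemma}

\begin{proof}
The functionals that vanish on $\ker G$ are those of the form
$(a,b)\cdot Gf=\sum_i(a+b\times r_i)\cdot f_i$.
\end{proof}

\begin{definition}[Apexes and centered loads]
Let $n\geq3$. The point $B_k$ is a \emph{plane apex} if some horizontal
plane contains all the other attachment points but not $B_k$. It is a
\emph{line apex} if some non-horizontal line does so. An \emph{apex} is a
point of either kind. The load is \emph{centered} if $0$ is an interior
point of the convex hull of $w_1,\ldots,w_n$ in $\CC$.
\end{definition}

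For $n\geq4$ there is no apex unless $n-1$ attachment points are collinear
or have the same height. Generic loads thus have no apex. For $n=3$, in
contrast, there is an apex exactly when the attachment points form a
non-horizontal triangle: the vertex opposite a non-horizontal side is a line
apex. Triangles are always understood to be nondegenerate.

\subsection{Loads without an Apex}

Consider the complex vector space
\[
 \mathcal C:=\Big\{c\in\CC^n\ \Big|\ \sum_ic_i=\sum_iz_ic_i
 =\sum_i\bar w_ic_i=0\Big\}.
\]
For $c\in\mathcal C$, the horizontal forces $c_i\ee^{\jj\theta}$ are
internal for every angle $\theta$. Force systems that stay balanced under a
common rotation are the subject of classical astatics \cite{mobius}. Here
all the forces must also be nonzero.

\begin{lemma}[Nonvanishing rotating forces]\label{lem:c}
Let $n\geq3$. The space $\mathcal C$ contains a vector with no zero entry if
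and only if there is no apex.
\end{lemma}

\begin{proof}
A complex vector space is not a finite union of proper subspaces. Such a
vector therefore exists unless some coordinate $c_k$ vanishes on all of
$\mathcal C$. This happens exactly when a function
$\alpha+\beta z+\gamma\bar w$ with complex coefficients is nonzero at $B_k$
and zero at the other attachment points. The zero sets of these functions
with $\gamma\neq0$ are precisely the non-horizontal lines. The nonempty
proper zero sets with $\gamma=0$ are precisely the horizontal planes.
\end{proof}

\begin{prop}[Uniform circles]\label{prop:circ}
Let $(u^0,\tau^0)\in\E_H$, let $c\in\mathcal C$ have no zero entry, and let
$\xi>0$. Then
\begin{equation}
 u_i(t)=u_i^0+c_i\ee^{\jj\xi t},\qquad\tau_i(t)=\tau_i^0
 \label{eq:circ}
\end{equation}
is a level non-stop motion in which carrier $i$ flies at constant speed on a
circle of radius $|H_ic_i/\tau_i^0|$. If $u^0=0$, the motion is steady.
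\end{prop}

\begin{proof}
The added forces are internal and leave $\tau$ unchanged, so the curve stays
in $\E_H$. The paths follow from \eqref{eq:pos}. If $u^0=0$, then $|u_i|$
and $\tau_i$ are constant.
\end{proof}

\subsection{Loads with an Apex}

\begin{lemma}[Moment balance at an apex]\label{lem:apex}
If $B_k$ is a plane apex for the plane $z=z_0$, every $f\in\E$ satisfies
\begin{equation}
 (z_k-z_0)u_k=\textstyle\sum_i\tau_iw_i.
 \label{eq:plane}
\end{equation}
If $B_k$ is a line apex for $L=\{(w_0+zd,z)\mid z\in\R\}$, set
$\eta:=w_k-w_0-z_kd\neq0$ and
\[
 A:=\Im\big(\bar d(w_k-w_0)\big),\qquad D:=-\Im(\bar dw_0).
\]
Then the balance of moments about $L$ is the equation
\begin{equation}
 \Im(\bar\eta u_k)+A\tau_k=DW.
 \label{eq:line}
\end{equation}
\end{lemma}

\begin{proof}
Subtracting $z_0$ times \eqref{eq:E2} from \eqref{eq:E3} gives
\eqref{eq:plane}. In the second case only cable $k$ has a moment about $L$.
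By \eqref{eq:cross}, the two sides of \eqref{eq:line} equal
$(d,1)\cdot((\eta,0)\times f_k)$ and $(d,1)\cdot((-w_0,0)\times(0,W))$. Up
to the factor $\|(d,1)\|$, these are the cable moment and the required
moment about $L$.
\end{proof}

\section{Fixed-Length Realization of Level Trajectories}

Proposition~\ref{prop:circ} gives fixed lengths when there is no apex and
vertical cables can hold the load. In the other cases we let the tensions
and angular rates vary periodically.

We use the implicit function theorem on the circle. Let
$F(\theta,\varepsilon,x)$ be smooth and $2\pi$-periodic in $\theta$. Suppose
that $F(\theta,0,x)=0$ has a smooth $2\pi$-periodic solution $x_0(\theta)$
along which $\partial F/\partial x$ is invertible. By compactness and local
uniqueness, $F=0$ has a smooth $2\pi$-periodic solution for every small
$\varepsilon$, and it tends to $x_0$ in $C^1$ as $\varepsilon\to0$. We then
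say that $x_0$ \emph{persists}. The angle $\theta$ plays the role of time.

\subsection{Nearly Horizontal Cables}

The next lemma allows a time-varying wrench, so that it can also be applied
to a subset of the cables.

\begin{lemma}[Realization of a periodic wrench]\label{lem:flat}
Consider at least three attachment points that have no apex and are not all
at the same height. Let $\gamma(\theta)$ be a smooth $2\pi$-periodic wrench
in the image of their grasp map $G$, with vertical force component
$\gamma_z(\theta)>0$. Let $\beta_i\neq0$ be real numbers with
$\sum\beta_i=1$. Then there are smooth $2\pi$-periodic forces that satisfy
$Gf=\gamma$, $\beta_i\tau_i>0$, and \eqref{eq:cone}.
\end{lemma}

\begin{proof}
We first show that every real vector $\delta$ with $\sum\delta_i=0$ is the
vertical part of an internal force. Suppose that $\sum\mu_i\tau_i$ vanishes
on $\ker G$. By Lemma~\ref{lem:work}, some rigid field has
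$V(r_i)=(0,\mu_i)$. Rigid fields satisfy
$(V(r_i)-V(r_k))\cdot(r_i-r_k)=0$, so $\mu_i=\mu_k$ whenever $z_i\neq z_k$.
Since at least two heights occur, all $\mu_i$ are equal. The claim follows
by duality.

Hence there is a linear map $\Lambda$ with
$(\Lambda\delta,\delta)\in\ker G$ whenever $\sum\delta_i=0$. Let
$(u^*,\tau^*)=G^\dagger\gamma(\theta)$, where $G^\dagger$ is the
pseudoinverse, and put $U(\theta,\tau):=u^*+\Lambda(\tau-\tau^*)$. Take $c$
from Lemma~\ref{lem:c} and define
\[
 u_i:=U_i(\theta,\tau)+\varepsilon^{-1}Rc_i\ee^{\jj\theta}.
\]
For every real $R$, the forces $(u,\tau)$ generate $\gamma(\theta)$ provided
that $\sum\tau_i=\gamma_z(\theta)$. We determine $(\tau,R)$ from
\begin{equation}
 \tau_i=\frac{\beta_i}{|c_i|}
 \big|\varepsilon U_i+Rc_i\ee^{\jj\theta}\big|,\qquad
 \sum_i\tau_i=\gamma_z(\theta).
 \label{eq:flat}
\end{equation}
For $\varepsilon=0$ and $R>0$ this is the linear system $\tau_i=\beta_iR$,
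$\sum\tau_i=\gamma_z$. It is nonsingular, and its solution has
$R=\gamma_z>0$. This solution persists.

For small $\varepsilon>0$, \eqref{eq:flat} gives $\beta_i\tau_i>0$ and
$|u_i|=\rho_i|\tau_i|$ with $\rho_i=|c_i|/(\varepsilon|\beta_i|)$. Moreover,
$\varepsilon u_i\to\gamma_zc_i\ee^{\jj\theta}$ in $C^1$, so the derivative
of $\arg u_i$ tends uniformly to $1$.
\end{proof}

\subsection{Nearly Vertical Cables}

If the load is centered, the $w_i$ are not collinear, and there is $\tau^0$
with
\begin{equation}
 \tau_i^0>0,\qquad\textstyle\sum_i\tau_i^0=W,\qquad\sum_i\tau_i^0w_i=0.
 \label{eq:vertical}
\end{equation}
Thus $(0,\tau^0)$ is an equilibrium with vertical cables. Near it, we first
ignore the heights $z_i$ and then correct the resulting moment error. The
following lemma makes this correction possible.

\begin{lemma}[Regular rotating forces]\label{lem:reg}
Assume \eqref{eq:vertical}, and suppose that the $w_i$ are not collinear and
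take at least four distinct values. Then there is $c\in\CC^n$ with no zero
entry and $\sum c_i=\sum\bar w_ic_i=0$ for which the real-linear map
$J:\R^{2n}\to\R\times\CC^3$,
\[
 J(\delta,\varphi):=\sum_i\big(\delta_i,\ \delta_iw_i,\ c_i\zeta_i,\
 \bar w_ic_i\zeta_i\big),
\]
where $\zeta_i:=\delta_i/\tau_i^0+\jj\varphi_i$, is surjective.
\end{lemma}

\begin{proof}
Let $y_1,\ldots,y_m$, with $m\geq4$, be the distinct values of the
$\bar w_i$, and set
\[
 t_k:=\sum_{i:\,\bar w_i=y_k}\tau_i^0,\qquad
 \Pi_k:=\prod_{l\neq k}(y_k-y_l).
\]
Let $Q_1,Q_2$ be the complex polynomials of degree less than $m$ with
\[
 Q_1(y_k)=t_k\Pi_k\Re y_k,\qquad Q_2(y_k)=t_k\Pi_k\Im y_k.
\]
Since the $y_k$ are not collinear, the real vectors $(\Re y_k)_k$ and
$(\Im y_k)_k$ are independent over $\R$, and hence over $\CC$. Thus
$Q_1/Q_2$ is a nonconstant rational function. By the open mapping theorem,
there is $x\notin\{y_1,\ldots,y_m\}$ with $Q_2(x)\neq0$ and
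$Q_1(x)/Q_2(x)\notin\R$. Define
\[
 c_i:=\frac{\tau_i^0\,(y_k-x)}{t_k\Pi_k}\neq0
 \qquad\text{when }\bar w_i=y_k.
\]
Lagrange interpolation gives $\sum_kP(y_k)/\Pi_k=0$ for every polynomial $P$
of degree at most $m-2$. Since $m\geq4$, we obtain
$\sum c_i=\sum\bar w_ic_i=0$.

A real functional that annihilates the image of $J$ yields
$\alpha,\beta\in\CC$ and a real-valued affine function
$M(y)=a_0+a_1\Re y+a_2\Im y$ such that
\[
 \Re\sum_i(\alpha+\beta\bar w_i)c_i\zeta_i=\sum_iM(\bar w_i)\delta_i
 \qquad\forall\,\delta,\varphi.
\]
Comparing the coefficients of $\varphi_i$ and $\delta_i$ gives
\begin{equation}
 (\alpha+\beta\bar w_i)c_i=\tau_i^0M(\bar w_i),\qquad i=1,\ldots,n.
 \label{eq:annih}
\end{equation}
Summing over $i$ and using \eqref{eq:vertical} gives $a_0=0$. Then
\eqref{eq:annih} says that
\[
 (\alpha+\beta y)(y-x)=a_1Q_1(y)+a_2Q_2(y)
\]
at $y_1,\ldots,y_m$. Both sides have degree less than $m$, so they agree for
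all $y$. At $y=x$ this forces $a_1=a_2=0$, by the choice of $x$. Hence
$\alpha=\beta=0$, and the functional is zero.
\end{proof}

\begin{prop}[Nearly vertical realization]\label{prop:vert}
Let $n\geq4$, let the load be centered, and let $H>0$. For every $\tau^0$
satisfying \eqref{eq:vertical}, there are periodic fixed-length motions that
stay arbitrarily close to $(0,\tau^0)$.
\end{prop}

\begin{proof}
\emph{Case 1: there is no apex.} Apply Proposition~\ref{prop:circ} with
$u^0=0$ and a small multiple of the vector in Lemma~\ref{lem:c}.

\emph{Case 2: the $w_i$ take at least four values.} Take $c$ from
Lemma~\ref{lem:reg} and set
\[
 v_i:=c_i\frac{\tau_i}{\tau_i^0}\ee^{\jj\varphi_i},\qquad
 u_i:=\varepsilon v_i\ee^{\jj\theta}.
\]
Then $|u_i/\tau_i|$ is constant, and \eqref{eq:E} follows from
\begin{align*}
 \textstyle\sum\tau_i&=W,&
 \textstyle\sum\tau_iw_i&=\varepsilon\ee^{\jj\theta}\textstyle\sum z_iv_i,\\
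 \textstyle\sum v_i&=0,&\textstyle\sum\bar w_iv_i&=0.
\end{align*}
At $\varepsilon=0$ these seven real equations do not depend on $\theta$.
They have the solution $(\tau,\varphi)=(\tau^0,0)$, with Jacobian $J$.
Restrict $(\tau-\tau^0,\varphi)$ to a seven-dimensional subspace on which
$J$ is bijective. The solution then persists. As $\varepsilon\to0^+$, we
have $\tau\to\tau^0$ and $u_i/\varepsilon\to c_i\ee^{\jj\theta}$ in $C^1$,
so Lemma~\ref{lem:turn} applies.

\emph{Case 3: there is an apex, and the $w_i$ take at most three values.}
Being non-collinear, the $w_i$ take exactly three values. A line apex is
impossible: a vertical line would give at most two values, and any other
line would give at least three collinear ones. So there is a plane apex, and
the other $n-1$ points have distinct projections. After relabeling,
\[
 n=4,\qquad z_1=z_2=z_3\neq z_4,\qquad w_4=w_1.
\]
The numbers $d_i:=w_i-w_1$, $i=2,3$, are independent over $\R$. Given
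\eqref{eq:E1} and \eqref{eq:E2}, equations \eqref{eq:E3} and \eqref{eq:E4}
become
\begin{gather}
 (\tau_2-\tau_2^0)d_2+(\tau_3-\tau_3^0)d_3=(z_4-z_1)u_4,\label{eq:c1}\\
 \Im(\bar d_2u_2+\bar d_3u_3)=0.\label{eq:c2}
\end{gather}
Equation \eqref{eq:c1} defines an affine bijection
$u_4\mapsto(\tau_2,\tau_3)$. It can be written as
\[
 \tau_2/\tau_2^0=\mu+\Re(au_4),\qquad\tau_3/\tau_3^0=\mu-\Re(au_4),
\]
where $\mu:=1+\Re(a'u_4)$ and $a,a'\in\CC$ are constants. Bijectivity gives
$a\neq0$. For a real unknown $R$, set $s:=\varepsilon R$,
$u_4:=s\ee^{\jj\theta}/a$, and
\begin{gather*}
 \chi_\pm:=\mu\cos\theta\pm s+\jj\sqrt{\mu^2-s^2}\,\sin\theta,\\
 u_2:=\varepsilon\chi_+/\bar d_2,\qquad u_3:=-\varepsilon\chi_-/\bar d_3,\\
 u_1:=-u_2-u_3-u_4 .
\end{gather*}
Then \eqref{eq:E2}, \eqref{eq:c1}, and \eqref{eq:c2} hold. Expanding
$|\chi_\pm|^2$ gives, for small $\varepsilon$, the focal-distance identity
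$|\chi_\pm|=\mu\pm s\cos\theta$. Hence $|u_2|/\tau_2$ and $|u_3|/\tau_3$ are
constant.

Each $u_i/\varepsilon$ extends smoothly to $\varepsilon=0$. There
$\chi_\pm=\ee^{\jj\theta}$, and $|u_1/\varepsilon|$ equals
\[
 N(R):=\big|1/\bar d_2-1/\bar d_3+R/a\big|.
\]
Fix $R_0>0$ so large that $N(R_0)>0$ and $N'(R_0)>0$, and define
\[
 \tau_1:=\tau_1^0\,|u_1/\varepsilon|/N(R_0),\qquad\tau_4:=\tau_4^0R/R_0.
\]
Now $|u_1|/\tau_1$ and $|u_4|/\tau_4$ are constant too, and only
\eqref{eq:E1} remains. At $\varepsilon=0$ it is solved by $R=R_0$, and its
derivative in $R$ is $\tau_1^0N'(R_0)/N(R_0)+\tau_4^0/R_0>0$. So this
solution persists. As $\varepsilon\to0^+$, we have $\tau\to\tau^0$, and each
$u_i/\varepsilon$ tends in $C^1$ to a nonzero constant multiple of
$\ee^{\jj\theta}$. Lemma~\ref{lem:turn} concludes the proof.
\end{proof}

\section{Exact Existence Conditions}

\subsection{Level Motion with Variable Lengths}

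The next result replaces the sufficient conditions of
\cite[Thm.~1]{source} by an exact one. Its constructive half adapts the
generic ellipses of \cite{geometry}.

\begin{prop}[Variable-length criterion]\label{prop:winch}
Let $\E_H\neq\emptyset$. A level non-stop motion exists if and only if
$n\geq3$ and no line containing exactly $n-1$ attachment points is coplanar
with the vertical line through the CoM. In that case, periodic ones exist
arbitrarily close to every $f^0\in\E_H$.
\end{prop}

\begin{proof}
Fix $f^0\in\E_H$. Let $K_i\subset\R^3$ be the projection of $\ker G$ on its
$i$-th block. Then $S_i:=K_i+\R f_i^0$ is the linear span of
$\{f_i\mid f\in\E\}$.

We claim that the stated condition holds exactly when $S_i=\R^3$ for all
$i$. If $n\leq2$, then $\dim\ker G\leq1$ and $S_i\neq\R^3$. Let $n\geq3$. By
Lemma~\ref{lem:work}, $S_i\neq\R^3$ exactly when some rigid field with
$a_z=0$ is nonzero at $B_i$ and zero at the other attachment points. A field
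with these zeros is a rotation $b\times(r-r_k)$, $k\neq i$, about a line
containing exactly those $n-1$ points. The equation $a_z=0$ says that
$b\times r_k$ is horizontal, that is, that this line is coplanar with the
vertical axis. This proves the claim.

Suppose that $S_i\neq\R^3$. Then $f_i$ stays in a plane through the origin,
so $p_i$ stays on a line by \eqref{eq:pos}. A $C^1$ motion on a line with
speed bounded away from zero is unbounded. Hence no level non-stop motion
exists.

Suppose now that $S_i=\R^3$ for all $i$. The differential of
$f_i\mapsto u_i/\tau_i$ at $f_i^0$ is surjective with kernel $\R f_i^0$.
Thus the differential $P_i:\ker G\to\R^2$ of $p_i$ at $f^0$ is surjective.
Each $\det[P_if^1\ P_if^2]$ is then a nonzero polynomial in
$(f^1,f^2)\in(\ker G)^2$. Choose $f^1,f^2$ so that none of them vanishes,
and let
\[
 f(t)=f^0+\varepsilon(f^1\cos t+f^2\sin t).
\]
For small $\varepsilon>0$ this curve lies in $\E_H$. Moreover,
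$\dot p_i/\varepsilon$ tends uniformly to $P_i(f^2\cos t-f^1\sin t)$, which
never vanishes.
\end{proof}

In particular, any length and tension bounds that hold strictly at one
static equilibrium in $\E_H$ can be kept along the motion.

\subsection{Structural Limitation of Three Carriers}

\begin{prop}[Obstruction for non-horizontal triangles]\label{prop:three}
Let $n=3$, and let the attachment points form a non-horizontal triangle.
Then, for every $H$, no fixed-length motion exists, periodic or not. Even
with variable lengths, there is no level non-stop motion in which all three
carriers fly circles at constant speeds.
\end{prop}

\begin{proof}
Choose the horizontal axes so that the triangle has a normal of the form
$(-1,\nu)\in\CC\times\R$. Apply Lemma~\ref{lem:work} to the rotation about
the side opposite $B_i$. This gives constants $N_i$ such that, on $\E$,
\begin{equation}
 \nu\tau_i-\Re u_i=N_i,\qquad i=1,2,3.
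 \label{eq:normal}
\end{equation}
In Steps 1--3, suppose that a fixed-length motion exists.

\emph{Step 1: each $u_i$ runs over an ellipse.} If $\nu=0$, then $\Re u_i$
is constant, contradicting Lemma~\ref{lem:turn}. Thus $\nu\neq0$, and the
points $w_i=x_i+\jj y_i$ are not collinear. Since $\tau_i$ has constant
sign, \eqref{eq:cone} and \eqref{eq:normal} give
\[
 |u_i|=l_i+e_i\Re u_i
\]
with real constants $l_i$ and $e_i\neq0$. Since $u_i\neq0$ takes every
direction, $l_i>0$ and $|e_i|<1$. Hence $u_i$ runs, with nonzero velocity,
over a whole ellipse with a focus at $0$. This ellipse has its major axis on
the real line, eccentricity $|e_i|$, major semiaxis $l_i/(1-e_i^2)$, and
center $e_il_i/(1-e_i^2)$.

\emph{Step 2: the ellipses are traversed synchronously.} With
$d_i:=w_i-w_3$, equations \eqref{eq:E2} and \eqref{eq:E4} give
\[
 \lambda:=\Im(\bar d_1u_1)=-\Im(\bar d_2u_2).
\]
The range of $\lambda$ is an interval
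$[\lambda_0-\lambda_1,\lambda_0+\lambda_1]$ with $\lambda_1>0$. For $i=1,2$,
parametrize the $i$-th ellipse affinely by $(\cos\phi_i,\sin\phi_i)$. Choose
the origin and orientation of the angle so that
$\lambda=\lambda_0+\lambda_1\cos\phi_i$ and $\dot\phi_i>0$. Then
$\cos\phi_1=\cos\phi_2$, and differentiation gives
$\dot\phi_1\sin\phi_1=\dot\phi_2\sin\phi_2$. The two sines have the same
modulus and the same sign. Hence $\phi_1=\phi_2=:\phi$ modulo $2\pi$.

It follows that $u_1$, $u_2$, and $u_3=-u_1-u_2$ are all affine in
$(\cos\phi,\sin\phi)$. Two affine parametrizations of an ellipse by the unit
circle differ by an orthogonal map. Therefore
\[
 u_i=m_i+\Re(a_i\ee^{\jj\phi})+\jj s_i\Im(a_i\ee^{\jj\phi}),
\]
where $a_i\in\CC\setminus\{0\}$, $m_i=e_i|a_i|\neq0$, and
$s_i=\pm\sqrt{1-e_i^2}\neq0$.

\emph{Step 3: the coefficients are incompatible.} Equations \eqref{eq:E2}
and \eqref{eq:E4} hold for every $\phi$, so
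\begin{gather}
 \textstyle\sum m_i=\sum y_im_i=0,\label{eq:m}\\
 \textstyle\sum a_i=\sum s_ia_i=\sum(s_ix_i-\jj y_i)a_i=0.\label{eq:a}
\end{gather}
For $q\in\CC^3$, write $\Delta q:=(q_2-q_3,q_3-q_1,q_1-q_2)$. If $q$ is not
constant, the solutions $v$ of $\sum v_i=\sum q_iv_i=0$ are the multiples of
$\Delta q$. By \eqref{eq:m}, $m$ is a nonzero multiple of $\Delta y$, so
$\Delta y$ has no zero entry.

Suppose that $s$ is not constant. Then $a=\kappa\Delta s$ with
$\kappa\neq0$. Dividing the last equation of \eqref{eq:a} by $\kappa$ and
taking imaginary parts gives $\sum y_i(\Delta s)_i=0$. Hence $\Delta s$,
$\Delta y$, $m$, and $a$ are all proportional. So $|e_i|=|m_i/a_i|$ does not
depend on $i$, and neither does $|s_i|$. Two of the $s_i$ then coincide, and
$a$ has a zero entry, a contradiction.

Suppose instead that all $s_i$ equal $s_1$. Then $a$ is a multiple of
$s_1\Delta x-\jj\Delta y$, and $|a_i/m_i|^2=1/(1-s_1^2)$ does not depend on
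$i$. The three real ratios $(\Delta x)_i/(\Delta y)_i$ therefore have the
same modulus, so two of them coincide. Two sides of the triangle $w_1w_2w_3$
are then parallel, again a contradiction.

\emph{Step 4: variable lengths.} If every carrier flies a circle at constant
speed, \eqref{eq:pos} and \eqref{eq:normal} give
\[
 \tau_i(t)\,\big(\alpha_i+\beta_i\cos(\xi_it+\psi_i)\big)=N_i
\]
with real constants and $\beta_i\xi_i\neq0$. By \eqref{eq:E1} and the
identity theorem, the meromorphic function
$\sum_iN_i/(\alpha_i+\beta_i\cos(\xi_it+\psi_i))$ of $t\in\CC$ is
identically $W$. But it tends to $0$ as $t\to\jj\infty$.
\end{proof}

\subsection{Level Motion with Fixed Lengths}

\begin{theorem}[Fixed-length level non-stop motion]\label{thm:main}
Consider $n\geq3$ distinct attachment points and heights $H$ with
$\E_H\neq\emptyset$.
\begin{enumerate}
\item[(a)] If there is no apex, a fixed-length motion exists.
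\item[(b)] If $n=3$ and there is an apex, no fixed-length motion exists.
\item[(c)] If $n\geq4$, $H>0$, and there is a plane apex, a fixed-length
motion exists if and only if the load is centered.
\item[(d)] Let $n\geq4$ and $H>0$, and let $B_k$ be a line apex for the line
$L$. A fixed-length motion exists if and only if the horizontal projection
of $L$ is a line $L'$ with $w_k\notin L'$, and $0$ lies strictly between
$L'$ and its parallel through $w_k$.
\end{enumerate}
In each case of existence the motion can be chosen smooth and periodic.
\end{theorem}

\begin{proof}
(a) Take $(u^0,\tau^0)\in\E_H$. If all $z_i$ are equal, \eqref{eq:E2} and
\eqref{eq:E3} give $\sum\tau_i^0w_i=0$. Then $(0,\tau^0)\in\E_H$, and
Lemma~\ref{lem:c} and Proposition~\ref{prop:circ} apply. Otherwise, apply
Lemma~\ref{lem:flat} to the constant equilibrium wrench with
$\beta_i=\tau_i^0/W$, and then Lemma~\ref{lem:turn}.

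(b) This is Proposition~\ref{prop:three}.

(c) Sufficiency is Proposition~\ref{prop:vert}. If the load is not centered,
all $w_i$ lie in a closed half-plane whose boundary contains $0$. Since all
$\tau_i$ are positive, \eqref{eq:plane} confines the horizontal force $u_k$
at the apex to such a half-plane. This contradicts Lemma~\ref{lem:turn}.

(d) In Lemma~\ref{lem:apex}, $A=0$ if $L$ is vertical. Otherwise, $A/|d|$
and $D/|d|$ are the signed distances of $w_k$ and $0$ from $L'$. The stated
condition thus reads
\begin{equation}
 A\neq0,\qquad0<D/A<1.
 \label{eq:strip}
\end{equation}
Suppose that a fixed-length motion exists. If $A=0$, then \eqref{eq:line}
makes $\Im(\bar\eta u_k)$ constant, contradicting Lemma~\ref{lem:turn}. By
the same lemma, $u_k$ is parallel to $\eta$ at some instant. At that instant
$D/A=\tau_k/W$, which lies in $(0,1)$ because all $\tau_i$ are positive.

Conversely, assume \eqref{eq:strip} and define
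\[
 \tau_k:=\frac{DW}{A+\rho\Im(\bar\eta\ee^{\jj\theta})},\qquad
 u_k:=\rho\tau_k\ee^{\jj\theta},
\]
with $\rho>0$ so small that $0<\tau_k<W$ for all $\theta$. This force
satisfies \eqref{eq:cone} and \eqref{eq:line}. The wrench $\gamma(\theta)$
left to the other cables therefore has zero moment about $L$, and
$\gamma_z=W-\tau_k>0$.

The only rigid fields that vanish at the other $n-1\geq3$ attachment points
are the rotations about $L$. By duality, $\gamma(\theta)$ lies in the image
of their grasp map. These points have distinct heights and, being collinear,
no apex among themselves. Lemma~\ref{lem:flat} with $\beta_i=1/(n-1)$
provides their forces, and Lemma~\ref{lem:turn} concludes the proof.
\end{proof}

For $H>0$ the four cases cover every geometry. By part (a), whenever
\cite[Thm.~1]{source} applies to distinct attachment points without an apex,
the same altitudes can be flown with constant cable lengths. Part (a) also
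covers collinear attachment points, for which the rank condition of
\cite{source} fails on every cycle.

\begin{theorem}[Steady motion]\label{thm:steady}
For $n\geq3$ distinct attachment points, a steady motion exists if and only
if there is no apex and $(0,\tau^0)\in\E_H$ for some $\tau^0$. In that case,
for any $\varrho,v>0$, the magnitudes $|H_i|$ can be chosen so that all
carriers fly a steady motion on circles of radius $\varrho$ at speed $v$.
\end{theorem}

\begin{proof}
Sufficiency follows from Lemma~\ref{lem:c} and
Proposition~\ref{prop:circ}. For the last claim, take
$H_i=\varrho\tau_i^0/|c_i|$ and $\xi=v/\varrho$.

In a steady motion, \eqref{eq:cone} and the constant tensions make $\tau_i$
and $|u_i|$ constant. The constant speeds then give
$u_i=c_i\ee^{\jj\xi_it}$ with $c_i\xi_i\neq0$, where the rates $\xi_i$ may
differ. Averaging \eqref{eq:E3} over time gives $\sum\tau_iw_i=0$, so
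$(0,\tau)\in\E_H$. If $B_k$ were an apex, \eqref{eq:plane} would give
$u_k=0$, or \eqref{eq:line} would make $\Im(\bar\eta u_k)$ constant. Both
are impossible.
\end{proof}

\begin{corollary}[Need for cable-length actuation]\label{cor:need}
Let the load be centered, and let $H>0$ be arbitrary. Then a periodic level
non-stop motion exists. Variable lengths are needed if and only if $n=3$ and
the attachment triangle is not horizontal. For $n\geq4$, the constant
lengths can be taken arbitrarily close to the $H_i$, and the tensions
arbitrarily close to any $\tau^0$ satisfying \eqref{eq:vertical}. If,
moreover, no $n-1$ attachment points are collinear or have the same height,
the motion can be taken steady.
\end{corollary}

\begin{proof}
A centered load has $n\geq3$, and $(0,\tau^0)\in\E_H$. For $n\geq4$, use
Proposition~\ref{prop:vert} and \eqref{eq:pos}; Case~1 of its proof gives
the steady motion. For $n=3$, each side projects onto a line that misses
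$0$, so Proposition~\ref{prop:winch} gives a periodic level non-stop motion.
Parts (a) and (b) of Theorem~\ref{thm:main} decide whether the lengths can
be fixed.
\end{proof}

\section{Closed-Form Illustration}

Take four attachment points with $w=(1,\jj,-1,-\jj)\,\mathrm m$ and
$z=(0,0,0.1,0.2)\,\mathrm m$. Then $\tau_i^0=W/4$ satisfies
\eqref{eq:vertical}, and substitution shows that
\[
 c=\tfrac{W}{40}\,(-1+\jj,\ 2-\jj,\ -2,\ 1)\in\mathcal C.
\]
The steady motion \eqref{eq:circ} with $u^0=0$ has
$\rho=(\sqrt2,\sqrt5,2,1)/10$. Its tensions $\frac W4\sqrt{1+\rho_i^2}$
exceed those of vertical cables by less than $2.5\%$. At the heights
$H=(5/\sqrt2,\sqrt5,5/2,5)\,\mathrm m$, all carriers fly circles of radius
$0.5\,\mathrm m$ at the same speed. Each cable stays in the vertical
cylinder of that radius around its attachment point. These cylinders are
disjoint, so the cables never meet.

The load simulated in \cite{source}, taken at the identity attitude, has
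four attachment points at distinct heights. Their projections form a convex
quadrilateral around the CoM. By Corollary~\ref{cor:need}, that load also
admits level flight with constant lengths, tensions, and speeds.

\section{Conclusions and Limitations}

For distinct attachment points and carriers flying above them, the geometry
of the load decides whether level non-stop flight is possible and whether it
requires variable-length cables. A centered load requires them only when it
has three carriers and a non-horizontal attachment triangle. A generic
centered load with four or more carriers admits steady circular flight.

The analysis treats ideal cables and does not include aerodynamics,
tracking, or stability. Collisions are not excluded in general and must be
checked, in particular when the circles are large compared with the load.
For loads that are not centered, the fixed-length constructions may use
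nearly horizontal cables with large tensions, and prescribed bounds on
lengths and heights are not guaranteed to hold simultaneously. Two questions
remain open for loads with an apex: fixed-length motion for $n\geq4$ with
some carriers below their attachment points, and constant-speed motion on
general paths.

\end{document}
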